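# A Short Proof of the Double-Weighting Bounds for Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-weighting methods adapt a minimax risk classifier to distribution shift by weighting the training and the testing distributions. Their main guarantee, due to Segovia-Martín, Mazuelas and Liu (2025), identifies the classifier and bounds its risk. However, the existing proof computes two Lagrange duals, follows each loss separately, and is written for finite instance sets. In this paper, we give a proof that forms no dual problem. The risk bound comes from integrating one pointwise inequality, and the minimax property from one separating hyperplane. The argument covers 0-1-loss and log-loss together on any measurable instance set. We also correct the published multi-source bound, whose factor $\log(2m/\delta)$ omits the number of sources $S$. We prove the bound with $\log(2Sm/\delta)$, show that the published factor is false in general, and recover it under explicit conditions that include every single-source problem.

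## 1 Introduction

A classifier is often trained on samples from one or several sources whose distributions differ from the testing distribution. Weighting the training samples by density ratios removes the resulting bias, but large ratios make the estimates unreliable. The double-weighting approach (Segovia-Martín et al., 2023; 2025) caps the training weights and compensates with weights at testing. It then learns a minimax risk classifier (MRC) from the weighted feature averages.

The main theorem of Segovia-Martín et al. (2025), hereafter SML, is their Theorem 4.2, a generalization bound for the multi-source MRC. It rests on their Theorem 4.1, which obtains that MRC from a convex problem. Their Theorems 3.1 and 3.2 are the single-source cases. Existing proofs of such results dualize an optimization over distributions and then eliminate the auxiliary multipliers (see Appendix A).

This paper proves both theorems directly, with the following contributions.

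1. We prove the generalization bound by a three-line computation followed by Hoeffding's inequality.
2. We prove the minimax property by one separation in finite dimension. The argument applies to general instance sets and needs no strict feasibility condition.
3. We show that the published multi-source bound needs a term of order $\log S$ in general. We also show that it holds as printed if $S\le|\mathcal Y|$, or if the cap on the training weights is at least $1/|\mathcal Y|$, where $|\mathcal Y|$ is the number of labels.

The complete proof of both theorems is Appendix B. Section 4 and Appendix C examine the wording of the published statement and are not used in that proof.

**Notation.** For vectors, $|\cdot|$ and $\preceq$ act on each component. We write $(t)_+=\max(t,0)$ and $[S]=\{1,\dots,S\}$, and $\Delta(\mathcal Y)$ is the probability simplex on $\mathcal Y$. Expectation under $\mathrm p$ is $\mathbb E_{\mathrm p}$, and expectation under the testing marginal of $x$ is $\mathbb E_x$.

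## 2 Preliminaries

This section fixes the setting, recalls MRCs, and compares the proof with the existing one.

### 2.1 Problem setup

The instance set $\mathcal X$ is a measurable space and the label set $\mathcal Y$ is finite. The set $\mathrm T$ of classification rules consists of the measurable maps $x\mapsto \mathrm h(\cdot|x)\in\Delta(\mathcal Y)$. The loss $\ell(\mathrm h,(x,y))$ is either $1-\mathrm h(y|x)$ (0-1-loss) or $-\log \mathrm h(y|x)$ (log-loss), and $\ell(\mathrm h,\mathrm p)$ is its expectation under $\mathrm p$. The risk is $R(\mathrm h)=\ell(\mathrm h,\mathrm p_{\rm te})$, where $\mathrm p_{\rm te}$ is the testing distribution. Each source $s\in[S]$ provides $n$ i.i.d. samples $(x_{s,i},y_{s,i})$ from a distribution $\mathrm p_s$.

The distributions with the same instance marginal as $\mathrm p_{\rm te}$ are those of the form $\mathrm p_{\mathrm q}(x,y)=\mathrm p_{\rm te}(x)\mathrm q(y|x)$ with $\mathrm q\in\mathrm T$.

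The smallest expected loss for a label with distribution $r\in\Delta(\mathcal Y)$ is the entropy $H(r)$. It equals $1-\max_y r(y)$ for 0-1-loss and, by Gibbs' inequality, $-\sum_y r(y)\log r(y)$ for log-loss. Both functions are nonnegative, continuous and concave. By definition,

$$\ell(\mathrm h,\mathrm p_{\mathrm q})\ \ge\ \bar H(\mathrm q):=\mathbb E_x H(\mathrm q(\cdot|x))\qquad\text{for all }\mathrm h,\mathrm q\in \mathrm T. \tag{1}$$

### 2.2 Minimax risk classifiers

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ be a feature mapping and let $\alpha_1,\dots,\alpha_S$ be weight functions on $\mathcal X\times\mathcal Y$. We stack the sources into one mapping $\Phi_\alpha=(\alpha_1\Phi,\dots,\alpha_S\Phi)$ with values in $\mathbb R^{Sm}$. Vectors $\boldsymbol\tau,\boldsymbol\lambda\in\mathbb R^{Sm}$, with blocks $\boldsymbol\tau_s,\boldsymbol\lambda_s$, define the uncertainty set

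$$\mathcal U=\{\mathrm p_{\mathrm q}:\ \mathrm q\in \mathrm T,\ |\mathbb E_{\mathrm p_{\mathrm q}}\Phi_\alpha-\boldsymbol\tau|\preceq\boldsymbol\lambda\}. \tag{2}$$

The expectations in (2) are assumed to exist. Equivalently, $w(x)=1+\sum_y\|\Phi_\alpha(x,y)\|_1$ satisfies $\mathbb E_xw<\infty$. An $\ell$-MRC for $\mathcal U$ is a rule that attains the minimax risk

$$R(\mathcal U)=\inf_{\mathrm h\in \mathrm T}\sup_{\mathrm p\in\mathcal U}\ell(\mathrm h,\mathrm p).$$

### 2.3 Novelty with respect to the existing proof

For their Theorem 4.1, SML dualize a linear program in $|\mathcal X||\mathcal Y|$ variables. They then merge pairs of signed multipliers, eliminate one multiplier per instance, and check by cases that the 0-1 rule is normalized. For their Theorem 4.2, they introduce a second uncertainty set, compute a second dual (their Lemma C.1), and go through one chain of inequalities per loss. The extension to infinite $\mathcal X$ is referred to Fenchel duality.

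The proof below replaces these steps by Lemma 3.1, an elementary statement about $|\mathcal Y|$ real numbers. Its inequality gives the risk bound, and its equality rules out a separating hyperplane. The two losses are not distinguished after that lemma. Besides (1), we use three textbook facts.

- **Separation.** A point outside a non-empty compact convex subset of $\mathbb R^k$ is strictly separated from it by a hyperplane.
- **Compactness.** A closed bounded convex subset of a Hilbert space is weakly compact. Hence its image under a continuous affine map into $\mathbb R^k$ is compact.
- **Hoeffding's inequality** (Hoeffding, 1963). An average of $n$ independent variables in $[-A,A]$ differs from its mean by more than $t>0$ with probability at most $2e^{-nt^2/(2A^2)}$.

## 3 Unified Proof for Single-Source and Multi-Source Distribution Shifts

This section recalls the weights and states the minimax theorem and the generalization bound. The single-source results are the case $S=1$.

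### 3.1 Double-weighting of the distributions

We identify distributions with their densities with respect to a common measure and write $\mathrm p_\Sigma=\sum_s\mathrm p_s$. For $C>0$, the weights of SML are

$$\alpha_s=\min\Big(\frac{\mathrm p_s}{\mathrm p_\Sigma},\,C\frac{\mathrm p_s}{\mathrm p_{\rm te}}\Big),\qquad \beta_s=\min\Big(\frac{\mathrm p_{\rm te}}{\mathrm p_\Sigma},\,C\Big). \tag{3}$$

Both are set to zero where $\mathrm p_\Sigma=0$. Elsewhere, $\mathrm p_s/\mathrm p_{\rm te}$ is read as $+\infty$ if $\mathrm p_{\rm te}=0$. These weights satisfy

$$\alpha_s\mathrm p_{\rm te}=\beta_s\mathrm p_s,\qquad 0\le\beta_s\le C,\qquad \textstyle\sum_s\alpha_s\le1. \tag{4}$$

Therefore, the vector $\boldsymbol\tau$ with blocks

$$\boldsymbol\tau_s=\frac1n\sum_{i=1}^n\beta_s(x_{s,i},y_{s,i})\Phi(x_{s,i},y_{s,i}) \tag{5}$$

has mean $\boldsymbol\tau^\infty:=\mathbb E_{\mathrm p_{\rm te}}\Phi_\alpha$.

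### 3.2 MRC learning without dual problems

**Convex optimization.** For $\boldsymbol\mu\in\mathbb R^{Sm}$ and $x\in\mathcal X$, we abbreviate $z_y=\Phi_\alpha(x,y)^{\rm T}\boldsymbol\mu$. For 0-1-loss, let

$$\varphi(\boldsymbol\mu,x)=1+\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}z_y-1}{|\mathcal C|},\qquad \mathrm h_{\boldsymbol\mu}(y|x)=\big(1+z_y-\varphi(\boldsymbol\mu,x)\big)_+ .$$

For log-loss, let

$$\varphi(\boldsymbol\mu,x)=\log\sum_{y}e^{z_y},\qquad \mathrm h_{\boldsymbol\mu}(y|x)=e^{z_y-\varphi(\boldsymbol\mu,x)}.$$

These are the rules (37) and (38) of SML. Their parameter is learned by minimizing

$$F(\boldsymbol\mu)=-\boldsymbol\tau^{\rm T}\boldsymbol\mu+\boldsymbol\lambda^{\rm T}|\boldsymbol\mu|+\mathbb E_x\varphi(\boldsymbol\mu,x). \tag{6}$$

**Lemma 3.1.** *For every $\boldsymbol\mu$, we have $\mathrm h_{\boldsymbol\mu}\in \mathrm T$, and there is $\mathrm q_{\boldsymbol\mu}\in \mathrm T$ such that, for all $x$ and $y$,*

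$$\ell(\mathrm h_{\boldsymbol\mu},(x,y))+z_y\ \le\ \varphi(\boldsymbol\mu,x)\ =\ H(\mathrm q_{\boldsymbol\mu}(\cdot|x))+\sum_{y'}\mathrm q_{\boldsymbol\mu}(y'|x)z_{y'}. \tag{7}$$

*Proof.* See Appendix B. $\square$

Integrating the inequality in (7) under any $\mathrm p$ with instance marginal $\mathrm p_{\rm te}(x)$ gives

$$\ell(\mathrm h_{\boldsymbol\mu},\mathrm p)\le F(\boldsymbol\mu)-\boldsymbol\lambda^{\rm T}|\boldsymbol\mu|+(\boldsymbol\tau-\mathbb E_{\mathrm p}\Phi_\alpha)^{\rm T}\boldsymbol\mu. \tag{8}$$

**Theorem 3.2** (Theorems 3.1 and 4.1 of SML). *Suppose that $\mathcal U\neq\emptyset$ and that $\boldsymbol\mu^*$ minimizes $F$. Then $\mathrm h^{\mathcal U}:=\mathrm h_{\boldsymbol\mu^*}$ is an $\ell$-MRC for $\mathcal U$, and $R(\mathcal U)=F(\boldsymbol\mu^*)$. Moreover, some $\mathrm p_{\mathrm q^*}\in\mathcal U$ has $\bar H(\mathrm q^*)=F(\boldsymbol\mu^*)$.*

*Proof.* See Appendix B. $\square$

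### 3.3 Generalization bounds

The risk is compared with the smallest minimax risk, which is the optimal value of (6) for exact expectations:

$$R^\infty=\min_{\boldsymbol\mu}\ -(\boldsymbol\tau^\infty)^{\rm T}\boldsymbol\mu+\mathbb E_x\varphi(\boldsymbol\mu,x). \tag{9}$$

**Theorem 3.3** (Theorems 3.2 and 4.2 of SML, the latter corrected). *Suppose that $\|\Phi(x,y)\|_\infty\le M$ for all $x,y$ and that $B=\sup \mathrm p_{\rm te}/\mathrm p_\Sigma$ is finite. Take the weights (3) with $C=B/\sqrt D$, $D\ge1$, and take $\boldsymbol\tau$ as in (5). Let $\mathcal U$, $\boldsymbol\mu^*$ and $\mathrm h^{\mathcal U}$ be as in Theorem 3.2, and let $\boldsymbol\mu^\infty$ solve (9). Then*

$$R(\mathrm h^{\mathcal U})\le R^\infty+\boldsymbol\lambda^{\rm T}(|\boldsymbol\mu^\infty|-|\boldsymbol\mu^*|)+\|\boldsymbol\mu^\infty-\boldsymbol\mu^*\|_1\|\boldsymbol\tau-\boldsymbol\tau^\infty\|_\infty. \tag{10}$$

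*For $\delta\in(0,1)$ and $\kappa=S$, with probability at least $1-\delta$,*

$$\|\boldsymbol\tau-\boldsymbol\tau^\infty\|_\infty\le M\sqrt{\frac{2B^2}{Dn}\log\frac{2\kappa m}{\delta}}, \tag{11}$$

*and consequently*

$$R(\mathrm h^{\mathcal U})\le R^\infty+\boldsymbol\lambda^{\rm T}(|\boldsymbol\mu^\infty|-|\boldsymbol\mu^*|)+M\|\boldsymbol\mu^\infty-\boldsymbol\mu^*\|_1\sqrt{\frac{2B^2}{Dn}\log\frac{2\kappa m}{\delta}}. \tag{12}$$

*Proof.* See Appendix B. $\square$

**Remarks.** Inequality (10) is deterministic, so $\boldsymbol\lambda$ may depend on the samples. The same proof also allows $n_s$ samples from source $s$ and any weights with $\alpha_s\mathrm p_{\rm te}=\beta_s\mathrm p_s$ and $0\le\beta_s\le C_s$. The factor $B/\sqrt{Dn}$ then becomes $\max_sC_s/\sqrt{n_s}$, which gives Theorem D.1 of SML with the same correction.

## 4 Relation with the Published Statement

This section examines the two places where Theorem 3.3 is worded differently from Theorem 4.2 of SML. In both, the literal published wording admits a counterexample.

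### 4.1 Dependence on the number of sources

SML state (12) with $\kappa=1$. Their display (87) bounds a maximum over $Sm$ coordinates with a union bound over only $m$ of them. For $S=1$ there is no difference. For general $S$, the next result shows that no other argument can give $\kappa=1$.

**Proposition 4.1.** *Let $\kappa\ge1$, $\delta\in(0,1)$ and $n\ge6\log(6\kappa/\delta)$. For either loss and every $S$, there is a label shift problem with $m=3$ in which the hypotheses of Theorem 3.3 hold for every sample, but (12) with this $\kappa$ fails with probability at least $1-(1-3^{-n})^S$.*

Taking $\delta=1/2$ and $S=3^n$ shows that any generally valid $\kappa$ must satisfy $6\log(12\kappa)>\log_3S$. The order $\log S$ of the correction is thus necessary.

The published factor can still be recovered in many cases. The features in SML are one-hot, that is, $\Phi(x,y)=\boldsymbol e_y\otimes\Psi(x)$, where $\boldsymbol e_y$ is a standard basis vector, $\Psi(x)\in\mathbb R^d$ and $m=d|\mathcal Y|$.

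**Proposition 4.2.** *For one-hot features, Theorem 3.3 also holds with*

$$\kappa=\max\Big(1,\frac{\min(S,1/C)}{|\mathcal Y|}\Big).$$

*In particular, it holds with the published value $\kappa=1$ if $S\le|\mathcal Y|$ or $C\ge1/|\mathcal Y|$.*

*Proofs.* See Appendix C. $\square$

### 4.2 Non-unique classifiers

The statement in SML calls $\mathrm h^{\mathcal U}$ an MRC, and their proof takes it to be $\mathrm h_{\boldsymbol\mu^*}$, as we do. For 0-1-loss, the bound can fail if an MRC is paired with an unrelated minimizer $\boldsymbol\mu^*$ (see the example in Appendix C). The other MRCs are covered as follows.

**Proposition 4.3.** *In the setting of Theorem 3.3, let $\mathrm h$ be any $\ell$-MRC for $\mathcal U$.*

1. *For log-loss, $\mathrm h=\mathrm h_{\boldsymbol\mu^*}$ at almost every testing instance.*
2. *For 0-1-loss and any $\varepsilon>0$, there is $\boldsymbol\mu$ with $F(\boldsymbol\mu)\le\min F+\varepsilon$ such that (10) holds for the pair $(\mathrm h,\boldsymbol\mu)$ with $\varepsilon$ added on the right. If $\mathcal X$ is finite, this also holds with $\varepsilon=0$.*

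*Proof.* See Appendix C. $\square$

## 5 Conclusion

Both guarantees of the double-weighting framework follow from the pointwise relation (7). Integrating it bounds the risk, and one separation shows that the rule is minimax. The gain of a factor $D$ in effective sample size over reweighting is preserved, while the multi-source bound acquires a logarithmic dependence on $S$ that cannot be removed in general.

## A Prior Work

This appendix reviews the existing proofs and credits the ideas that we use.

**Dualizing the inner maximization.** The closest works are SML and Segovia-Martín et al. (2023), which has the single-source covariate shift results. They build on Mazuelas et al. (2022; 2023), and Bondugula et al. (2026) take the same Lagrangian route for a family of losses. For infinite instance sets without a marginal constraint, Mazuelas et al. (2023) use Fenchel duality under a regularity condition. The inequality in (7) appears in this line of work as the constraint of the dual problem. The identity $\sum_y(a_y)_+=\max_{\mathcal C}\sum_{y\in\mathcal C}a_y$ is used in Section 2.2 of Mazuelas et al. (2023).

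**Maximizing entropy.** Following Grünwald & Dawid (2004), Farnia & Tse (2016) first exchange the minimum and the maximum, and then dualize the resulting maximum entropy problem. They define $\varphi$ as a conjugate of the negative entropy and compute it for both losses. Fathony et al. (2018) combine Lagrange multipliers with a minimax theorem. The equality in (7) says that this conjugate is attained, and the conditionals $\mathrm q_{\boldsymbol\mu}$ also appear as worst-case distributions in Bondugula et al. (2026). Thus neither half of (7) is new. The simplification comes from verifying both halves first, after which no exchange, conjugate or dual has to be computed.

**Classical arguments.** Separating a point from a set of attainable values is the geometric idea behind strong duality (Boyd & Vandenberghe, 2004, Section 5.3). Obtaining compactness of that set from weak compactness is familiar from the generalized Neyman–Pearson lemma (Lehmann & Romano, 2005, Section 3.6). The comparison $F(\boldsymbol\mu^*)\le F(\boldsymbol\mu^\infty)$ is used by SML and is standard for regularized maximum entropy (Dudík et al., 2004). Proposition 4.2 applies Markov's inequality to a function that vanishes at zero, a device from intrinsic dimension bounds (Minsker, 2017; see also Martinez-Taboada & Ramdas, 2026).

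## B Proofs for Section 3

***Proof of Lemma 3.1.*** Write $\varphi=\varphi(\boldsymbol\mu,x)$. For log-loss, $\mathrm h_{\boldsymbol\mu}(\cdot|x)$ sums to one and $-\log \mathrm h_{\boldsymbol\mu}(y|x)+z_y=\varphi$ for every $y$. Averaging this identity under $\mathrm q_{\boldsymbol\mu}=\mathrm h_{\boldsymbol\mu}$ gives the equality in (7).

For 0-1-loss, put $a_y=1+z_y-\varphi$. The definition of $\varphi$ says that $\sum_{y\in\mathcal C}a_y\le1$ for all $\mathcal C$, with equality at a maximizing set $\mathcal C^*$. Hence

$$\sum_y\mathrm h_{\boldsymbol\mu}(y|x)=\sum_y(a_y)_+=\max_{\mathcal C\subseteq\mathcal Y}\sum_{y\in\mathcal C}a_y=1.$$

The inequality in (7) is $(a_y)_+\ge a_y$. Let $\mathrm q_{\boldsymbol\mu}(\cdot|x)$ be uniform on $\mathcal C^*$, choosing the first maximizer in a fixed order so that $\mathrm q_{\boldsymbol\mu}$ is measurable. Its entropy is $1-1/|\mathcal C^*|$, so the equality in (7) is the definition of $\varphi$. $\square$

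***Proof of Theorem 3.2.*** Let $F^*=F(\boldsymbol\mu^*)$. By (8), $\ell(\mathrm h_{\boldsymbol\mu^*},\mathrm p)\le F^*$ for all $\mathrm p\in\mathcal U$. In particular, $F^*\ge0$. By (1), all the claims follow if some $\mathrm p_{\mathrm q^*}\in\mathcal U$ has $\bar H(\mathrm q^*)\ge F^*$. Equivalently, we must show that $(F^*,\mathbf 0)$ belongs to

$$\mathcal K=\big\{(c,\ \mathbb E_{\mathrm p_{\mathrm q}}\Phi_\alpha-\boldsymbol\tau+\mathbf u):\ \mathrm q\in \mathrm T,\ |\mathbf u|\preceq\boldsymbol\lambda,\ 0\le c\le\bar H(\mathrm q)\big\}\subset\mathbb R^{1+Sm}.$$

The set $\mathcal K$ is compact and convex. To see this, regard $\mathrm q$ as an element of $L^2(\nu;\mathbb R^{|\mathcal Y|})$ for the finite measure $\nu(dx)=w(x)\mathrm p_{\rm te}(dx)$. The admissible triples $(\mathrm q,\mathbf u,c)$ form a bounded set, which is convex because $H$ is concave. It is closed because $H$ is bounded and continuous, and $L^2$ convergence gives almost everywhere convergence along a subsequence. Finally, $\mathcal K$ is its image under an affine map, which is continuous because $\Phi_\alpha/w$ is bounded.

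Suppose that $(F^*,\mathbf 0)\notin\mathcal K$. Separation gives $a\in\mathbb R$ and $\boldsymbol\mu\in\mathbb R^{Sm}$ such that

$$ac+\boldsymbol\mu^{\rm T}\mathbf g<aF^*\qquad\text{for all }(c,\mathbf g)\in\mathcal K. \tag{13}$$

Since $\mathcal U\ne\emptyset$, we have $(0,\mathbf 0)\in\mathcal K$. Thus $aF^*>0$, so $a>0$, and we rescale to $a=1$. Now take

$$\mathrm q=\mathrm q_{\boldsymbol\mu},\qquad u^{(i)}=\lambda^{(i)}\operatorname{sign}\mu^{(i)},\qquad c=\bar H(\mathrm q_{\boldsymbol\mu}).$$

By the equality in (7), the left side of (13) is then $F(\boldsymbol\mu)$. This gives $F(\boldsymbol\mu)<F^*$, a contradiction. $\square$

***Proof of Theorem 3.3.*** We use (8) with $\mathrm p=\mathrm p_{\rm te}$, the optimality of $\boldsymbol\mu^*$, and (9), in that order:

$$\begin{aligned}
R(\mathrm h^{\mathcal U})&\le F(\boldsymbol\mu^*)-\boldsymbol\lambda^{\rm T}|\boldsymbol\mu^*|+(\boldsymbol\tau-\boldsymbol\tau^\infty)^{\rm T}\boldsymbol\mu^*\\
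&\le F(\boldsymbol\mu^\infty)-\boldsymbol\lambda^{\rm T}|\boldsymbol\mu^*|+(\boldsymbol\tau-\boldsymbol\tau^\infty)^{\rm T}\boldsymbol\mu^*\\
&=R^\infty+\boldsymbol\lambda^{\rm T}(|\boldsymbol\mu^\infty|-|\boldsymbol\mu^*|)+(\boldsymbol\tau-\boldsymbol\tau^\infty)^{\rm T}(\boldsymbol\mu^*-\boldsymbol\mu^\infty).
\end{aligned} \tag{14}$$

Hölder's inequality gives (10). By (4), each of the $Sm$ coordinates of $\boldsymbol\tau$ is an average of $n$ independent variables in $[-MC,MC]$, and $\boldsymbol\tau$ has mean $\boldsymbol\tau^\infty$. Hoeffding's inequality and a union bound give (11), and hence (12). $\square$

## C Proofs for Section 4

***Proof of Proposition 4.1.*** Let $\mathcal X$ be one point, $\mathcal Y=\{1,2,3\}$, $\Phi=\boldsymbol e_y$ and $M=D=1$. Let $\mathrm p_{\rm te}$ be uniform. The sources are sampled independently from

$$\mathrm p_s=(\tfrac13,\ \tfrac13+\eta_s,\ \tfrac13-\eta_s),$$

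where the $\eta_s$ are any numbers with $|\eta_s|\le\frac16$ and $\sum_s\eta_s=0$. Then $B=C=\beta_s=1/S$ and $\alpha_s=3\mathrm p_s/S$, and $S\boldsymbol\tau_s$ is the vector of label frequencies in source $s$. Take $\boldsymbol\lambda_s=(\frac35,1,1)/S$.

For every sample, the distribution $(\frac12,\frac14,\frac14)$ satisfies each constraint in (2) with slack at least $1/(10S)$. So $\mathcal U\ne\emptyset$, and (8) gives $F(\boldsymbol\mu)\ge\|\boldsymbol\mu\|_1/(10S)$. Since $F$ is continuous, a minimizer $\boldsymbol\mu^*$ exists.

By (7) and (1), the objective of (9) at any $\boldsymbol\mu$ is at least $R(\mathrm h_{\boldsymbol\mu})\ge H(\mathrm p_{\rm te})$. At $\mathbf 0$ it equals $H(\mathrm p_{\rm te})$. Hence we can take $\boldsymbol\mu^\infty=\mathbf 0$, and every rule has risk at least $R^\infty=H(\mathrm p_{\rm te})=F(\mathbf 0)$.

With probability $1-(1-3^{-n})^S$, some source shows only the label 1. Then $\mathrm p_{\rm te}\notin\mathcal U$, because $\frac23>\frac35$. The uniform distribution is the only maximizer of $H$, so Theorem 3.2 gives $F(\boldsymbol\mu^*)<F(\mathbf 0)$, and therefore $\boldsymbol\mu^*\ne\mathbf 0$. By the choice of $n$, the right side of (12) is at most

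$$R^\infty-\Big(\frac35-\frac1{\sqrt3}\Big)\frac{\|\boldsymbol\mu^*\|_1}{S}<R^\infty\le R(\mathrm h^{\mathcal U}).\qquad\square$$

***Proof of Proposition 4.2.*** Put $L=\log(2\kappa m/\delta)\ge\log2$, $t=\sqrt{2L/n}$ and $G=e^{t^2/2}$. Let $Z\in[-1,1]$ be one coordinate of $\beta_s\Phi/(MC)$ under $\mathrm p_s$. Set $\sigma^2=\mathbb EZ^2$, $b=|\mathbb EZ|$ and $\xi=Z-\mathbb EZ$. For every integer $j\ge1$,

$$\mathbb E\xi^{2j}\le(\sigma^2-b^2)(1+b)^{2j-2}\le\sigma^2(1-b^2)(1+b)^{2j-2}\le\sigma^2(2j-1)!!.$$

The last step uses $(1-b^2)(1+b)^2\le\frac{27}{16}<3$ and $(1+b)^2<5$. Summing the power series gives $\mathbb E\cosh(t\xi)-1\le\sigma^2(G-1)$.

The numbers $g_\pm=\mathbb Ee^{\pm t\xi}$ lie in $[1,G]$. The lower bound is Jensen's inequality, and the upper bound is Hoeffding's lemma for a centered variable in an interval of length 2. By convexity of the $n$-th power,

$$g_\pm^n-1\le(g_\pm-1)\frac{G^n-1}{G-1}.$$

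Since $G^n=e^L$, the sum $W$ of $n$ independent copies of $\xi$ satisfies $\mathbb E\cosh(tW)-1\le\sigma^2(e^L-1)$. With $v=e^{-L}\le\frac12$, Markov's inequality gives

$$\mathbb P(|W|\ge nt)\le\frac{\sigma^2(e^L-1)}{\cosh(2L)-1}=\frac{2\sigma^2v}{(1-v)(1+v)^2}\le2\sigma^2v.$$

One-hot features have $\|\Phi\|_2^2\le dM^2$. By (4), the sum of $\sigma^2$ over all $Sm$ coordinates is then at most

$$d\sum_s\mathbb E_{\mathrm p_s}\frac{\beta_s}{C}\le d\min(S,1/C)\le\kappa m.$$

A union bound shows that (11) fails with probability at most $2\kappa mv=\delta$. $\square$

***Proof of Proposition 4.3.*** For log-loss, every MRC satisfies $\ell(\mathrm h,\mathrm p_{\mathrm q^*})\le F^*=\bar H(\mathrm q^*)$. The equality case of Gibbs' inequality gives $\mathrm h=\mathrm q^*$ almost everywhere, and the same applies to $\mathrm h_{\boldsymbol\mu^*}$.

For 0-1-loss, define $\mathcal K_{\mathrm h}\supseteq\mathcal K$ by replacing $\bar H(\mathrm q)$ with the continuous affine function $\ell(\mathrm h,\mathrm p_{\mathrm q})$. This set is again compact and convex. Since $\mathrm h$ is an MRC, $(F^*+\varepsilon,\mathbf 0)\notin\mathcal K_{\mathrm h}$. Separating as in (13) gives $\boldsymbol\mu$ with

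$$c+\boldsymbol\mu^{\rm T}\mathbf g\le F^*+\varepsilon\qquad\text{for all }(c,\mathbf g)\in\mathcal K_{\mathrm h}. \tag{15}$$

The point used in the proof of Theorem 3.2 gives $F(\boldsymbol\mu)\le F^*+\varepsilon$. Keeping the same $\mathbf u$ and taking $\mathrm p_{\mathrm q}=\mathrm p_{\rm te}$ and $c=R(\mathrm h)$ gives

$$R(\mathrm h)\le F^*+\varepsilon-\boldsymbol\lambda^{\rm T}|\boldsymbol\mu|+(\boldsymbol\tau-\boldsymbol\tau^\infty)^{\rm T}\boldsymbol\mu,$$

and we conclude as in (14).

If $\mathcal X$ is finite, $\mathcal K_{\mathrm h}$ is a polytope, described by finitely many inequalities $ac+\boldsymbol\mu^{\rm T}\mathbf g\le b$. One of them is violated by $(F^*+\varepsilon,\mathbf 0)$ for arbitrarily small $\varepsilon>0$. It has $b\ge0$ because $(0,\mathbf 0)\in\mathcal K_{\mathrm h}$, so $a>0$ and $b/a\le F^*$. Dividing by $a$ gives (15) with $\varepsilon=0$. $\square$

**Example for Section 4.2.** Take one instance, two labels, $\Phi=\boldsymbol e_y$, $S=D=1$, $\mathrm p_1=\mathrm p_{\rm te}=(\frac34,\frac14)$, $\boldsymbol\lambda=\mathbf 0$ and $n=2$. With probability $\frac38$ the two sampled labels differ. Then $\mathcal U=\{(\frac12,\frac12)\}$, and every rule is a 0-1-MRC. The vector $(1,0)$ minimizes both (6) and (9), with values $\frac12$ and $\frac14$. For $\boldsymbol\mu^*=\boldsymbol\mu^\infty=(1,0)$, the right sides of (10) and (12) equal $\frac14$, while the MRC that always predicts the second label has risk $\frac34$.
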